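\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\osc}{\operatorname{osc}}
\let\phi\varphi

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A Short Proof of Near Optimality of Finite Window Policies]{A Short Proof of the Wasserstein Bounds on Near Optimality of Finite Window Policies in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A partially observable Markov decision process (POMDP) can be approximated by a finite model whose state is a sliding window of recent observations and actions. Demirci, Kara and Y\"uksel \cite{DKY} bounded the value error of this model, and the loss of its optimal policy in the true system, by a discounted sum of expected Wasserstein filter errors. We derive both bounds, under the same hypotheses and with the same constants, from one telescoping sum along the hidden state process. The argument needs no optimality equation and no optimal policy for the POMDP, and it gives a bound for each initial window. We also give short proofs of the two geometric estimates on the filter error in \cite{DKY}, correcting a constant in the first and improving the rate in the second.
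\end{abstract}

\maketitle

\section{Introduction}

An optimal controller for a partially observable Markov decision process (POMDP) may need the entire past, whereas a practical one often keeps only the last few measurements and actions.

Let the hidden state $X_n$ take values in $(\X,d)$, a Borel subset of a complete separable metric space, and let $\mathcal P(\X)$ be the set of probability measures on $\X$. The observations $Y_n$ and actions $U_n$ take values in finite sets $\Y$ and $\U$. The initial state has law $z_0^-$. Given everything generated before them, the observation and the next state are drawn according to stochastic kernels,
\[
Y_n\sim Q(\cdot\mid X_n),\qquad X_{n+1}\sim\T(\cdot\mid X_n,U_n).
\]
An \emph{admissible policy} $\gamma$ chooses $U_n=\gamma_n(H_n)$, where $H_n=(Y_{[0,n]},U_{[0,n-1]})$ is the observed history.

A controller with window length $N$ starts at time $N$, when its first window $I_0:=H_N$ is complete. We fix an arbitrary policy for the first $N$ actions and let $\Gamma$ be the set of its admissible continuations. Given a bounded measurable cost $c:\X\times\U\to\mathbb R$ and a discount factor $\beta\in(0,1)$, put $\hat z_0=(z_0^-,I_0)$ and
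\[
J_\beta(\hat z_0,\gamma)=E^\gamma\Big[\sum_{t=0}^\infty\beta^t c(X_{t+N},U_{t+N})\Bigm| I_0\Big],
\qquad
J_\beta^*(\hat z_0)=\inf_{\gamma\in\Gamma}J_\beta(\hat z_0,\gamma).
\]
Only initial windows of positive probability are considered. The question is how close a policy that sees only the current window can come to $J^*_\beta$. The next section recalls the known answers and describes what this paper adds.

\section{Literature Review and Contributions}

Kara and Y\"uksel \cite{KY22,KY23} related the performance of finite window policies to filter stability. In \cite{KY23} they introduced the finite model used below and bounded its error by expected total variation distances between correctly and incorrectly initialized filters. The main results of Demirci, Kara and Y\"uksel \cite[Theorems 1 and 2]{DKY} replace total variation by the Wasserstein distance. Their proof first compares the laws of the next observation under the two filters. It then subtracts the optimality equations of the exact and the finite model, splits the difference into three terms, and iterates. A second recursion of the same kind treats the cost of the window policy.

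Related bounds hold under other hypotheses. The approximate information states of \cite{AIS} require one-step errors that are uniformly small over histories. The papers \cite{AES,JK} treat finite state spaces under a path-wise contraction of the filter in total variation, and \cite{GMR} treats finite, finite horizon models under an observability condition.

Our tool is the standard telescoping identity behind potential-based reward shaping \cite{NHR} and the performance difference lemma \cite{KL}. The closest earlier argument is that of Xie and Jiang \cite[Theorem 2]{XJ}, who use it in a fully observed model to bound the loss of a greedy policy by averaged Bellman errors. For POMDPs, Cayci, He and Srikant \cite{CHS} prove a performance difference lemma for finite-state controllers. Kim \cite{Kim} obtains a Wasserstein bound for a different window controller by telescoping the optimal value function of the POMDP; this requires Lipschitz regularity of the optimal action-value function in the belief.

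We telescope the value function of the \emph{finite} model, and we do so along the \emph{hidden} state process. Each increment then has a conditional mean that is a Lipschitz function of the hidden state, and so is a test function for the Wasserstein distance.

\medskip
{\bf Contributions.}
\begin{itemize}
\item[(i)] [One argument for both performance bounds] Theorems \ref{thm:value} and \ref{thm:policy} are the two main theorems of \cite{DKY}, together with versions for each initial window. Both are read off from Lemma \ref{lem:main}, which replaces the comparison of observation laws and the two recursions. The function $J^*_\beta$ enters only through its definition as an infimum.
\item[(ii)] [Short proofs of the filter estimates] Section \ref{sec:filter}, which is not needed for (i), bounds the filter error without the compactness, measurable selection and Birkhoff contraction arguments of \cite{DKY}. It uses known ideas from filtering theory, credited where they appear.
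\end{itemize}

\section{Notation and preliminaries}

\subsection{Distances between probability measures}
Let $\|p-q\|_{TV}$ be the supremum of $|\int f\,dp-\int f\,dq|$ over measurable $f$ with $\|f\|_\infty\le1$. The Wasserstein distance $W_1(p,q)\in[0,\infty]$ is the same supremum over bounded $1$-Lipschitz $f$. For a stochastic kernel $R$ we write $pR=\int R(\cdot\mid x)\,p(dx)$, and we abbreviate $\T_u=\T(\cdot\mid\cdot,u)$.

\subsection{The filter and the finite window model}
The Bayes update of $p\in\mathcal P(\X)$ by an observation $y$ is
\[
p^y(dx)=\frac{Q(y\mid x)\,p(dx)}{pQ(y)}.
\]
If $pQ(y)=0$, we let $p^y$ be any fixed probability measure. For a window $i=(y_{[0,N]},u_{[0,N-1]})$ and a prior $z$, define $\psi(z,i)=Z_N$, where
\begin{equation}\label{eq:filter}
Z_0=z^{y_0},\qquad Z_{k+1}=(Z_k\T_{u_k})^{y_{k+1}}.
\end{equation}
Let $I_t=(Y_{[t,t+N]},U_{[t,t+N-1]})$, and let $z_t^-$ be the law of $X_t$ given $(Y_{[0,t-1]},U_{[0,t-1]})$. By Bayes' rule, under every admissible policy,
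\begin{equation}\label{eq:belief}
P^\gamma(X_{t+N}\in\cdot\mid H_{t+N})=\psi(z_t^-,I_t).
\end{equation}
The window evolves by $I_{t+1}=\sigma(I_t,U_{t+N},Y_{t+N+1})$, where $\sigma$ appends the new action and observation and drops the oldest ones.

The finite model of \cite{KY23,DKY} computes costs and transition probabilities as if $z_t^-$ were always equal to a fixed $z^*\in\mathcal P(\X)$. Its value function $J^N_\beta$ satisfies $\|J^N_\beta\|_\infty\le\|c\|_\infty/(1-\beta)$ and the optimality equation
\begin{equation}\label{eq:bellman}
J^N_\beta(i)=\min_{u\in\U}\int g(x,i,u)\,\psi(z^*,i)(dx),
\end{equation}
where
\begin{equation}\label{eq:g}
g(x,i,u):=c(x,u)+\beta\int\sum_{y\in\Y}J^N_\beta(\sigma(i,u,y))\,Q(y\mid x')\,\T(dx'\mid x,u).
\end{equation}
Let $\phi^N(i)$ be any minimizer in \eqref{eq:bellman}. We also write $\phi^N\in\Gamma$ for the policy $U_{t+N}=\phi^N(I_t)$. In the notation of \cite{DKY}, this policy is $\tilde\phi^N$, and $J^N_\beta(I_0)$ is $\tilde J^N_\beta(\hat z_0)$.

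\subsection{Filter stability terms}
Put $\hat z_t=(z_t^-,I_t)$, and let $\hat\Gamma\subset\Gamma$ consist of the policies for which $U_{t+N}$ is a function of $(\hat z_t,t)$. Define
\[
e_t=W_1\big(\psi(z_t^-,I_t),\psi(z^*,I_t)\big),\qquad
\bar L^N_t=\sup_{\gamma\in\hat\Gamma}E^\gamma[e_t],\qquad
\ell_t(I_0)=\sup_{\gamma\in\Gamma}E^\gamma[e_t\mid I_0].
\]
Thus $\bar L^N_t$ is the filter stability term of \cite{DKY}. (Letting its supremum range over the first $N$ actions as well can only enlarge it.) The term $\ell_t$ is its counterpart for a given initial window, and
\begin{equation}\label{eq:markov}
E[\ell_t(I_0)]=\bar L^N_t.
\end{equation}
Indeed, $\hat z_{s+1}$ is a function of $(\hat z_s,U_{s+N},Y_{s+N+1})$, so \eqref{eq:belief} makes $(\hat z_s)$ a controlled Markov chain. It can reach only finitely many states by time $t$, and $e_t$ is a function of $\hat z_t$. Backward induction with terminal reward $e_t$ therefore gives one policy in $\hat\Gamma$ that attains $\ell_t(I_0)$ for all $I_0$.

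\section{Main Results}

\subsection{Error in the value function}

\begin{assumption}\label{as:main}
The cost $c$ is bounded, and there are constants $\alpha,K_1>0$ such that, for all $x,x'\in\X$ and $u\in\U$,
\begin{enumerate}[label=(\roman*)]
\item $\|\T(\cdot\mid x,u)-\T(\cdot\mid x',u)\|_{TV}\le\alpha\,d(x,x')$,
\item $|c(x,u)-c(x',u)|\le K_1\,d(x,x')$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite[Theorems 1 and 2]{DKY}. Set
\[
K=K_1+\alpha\beta\frac{\|c\|_\infty}{1-\beta},\qquad
\Delta(I_0)=K\sum_{t=0}^\infty\beta^t\ell_t(I_0).
\]

\begin{theorem}\label{thm:value}
Let Assumption \ref{as:main} hold. Then $|J^N_\beta(I_0)-J^*_\beta(\hat z_0)|\le\Delta(I_0)$ for every initial window, and
\[
E\big|J^N_\beta(I_0)-J^*_\beta(\hat z_0)\big|\le K\sum_{t=0}^\infty\beta^t\bar L^N_t.
\]
\end{theorem}

This theorem and the next both follow from one lemma.

\begin{lemma}\label{lem:main}
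Under Assumption \ref{as:main}, every $\gamma\in\Gamma$ satisfies $J_\beta(\hat z_0,\gamma)\ge J^N_\beta(I_0)-\Delta(I_0)$, and the window policy satisfies $J_\beta(\hat z_0,\phi^N)\le J^N_\beta(I_0)+\Delta(I_0)$.
\end{lemma}

\begin{proof}
The sum over $y$ in \eqref{eq:g} is a function of $x'$ bounded by $\|c\|_\infty/(1-\beta)$. By Assumption \ref{as:main}, the bounded function $g(\cdot,i,u)$ is therefore $K$-Lipschitz.

Fix $\gamma\in\Gamma$. Since $J^N_\beta$ is bounded, telescoping gives the first line of
\begin{align}
J_\beta(\hat z_0,\gamma)-J^N_\beta(I_0)
&=\sum_{t=0}^\infty\beta^tE^\gamma\big[c(X_{t+N},U_{t+N})+\beta J^N_\beta(I_{t+1})-J^N_\beta(I_t)\bigm| I_0\big]\notag\\
&=\sum_{t=0}^\infty\beta^tE^\gamma\big[g(X_{t+N},I_t,U_{t+N})-J^N_\beta(I_t)\bigm| I_0\big]\notag\\
&=\sum_{t=0}^\infty\beta^tE^\gamma\Big[\int g(x,I_t,U_{t+N})\,\psi(z_t^-,I_t)(dx)-J^N_\beta(I_t)\Bigm| I_0\Big].\label{eq:tele}
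\end{align}
The second line follows by conditioning on $(X_{t+N},H_{t+N})$, and the third by conditioning on $H_{t+N}$ and using \eqref{eq:belief}.

Now replace $z_t^-$ by $z^*$ in \eqref{eq:tele}. The $t$-th integral changes by at most $Ke_t$, so the sum changes by at most $\Delta(I_0)$. By \eqref{eq:bellman}, every term of the new sum is nonnegative, and every term is zero if $\gamma=\phi^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Taking the infimum over $\gamma$ in Lemma \ref{lem:main} gives
\begin{equation}\label{eq:chain}
J^N_\beta(I_0)-\Delta(I_0)\le J^*_\beta(\hat z_0)\le J_\beta(\hat z_0,\phi^N)\le J^N_\beta(I_0)+\Delta(I_0).
\end{equation}
This proves the first claim. The second follows by taking expectations and using \eqref{eq:markov}.
\end{proof}

\subsection{Loss of the window policy in the true system}

\begin{theorem}\label{thm:policy}
Let Assumption \ref{as:main} hold. Then $0\le J_\beta(\hat z_0,\phi^N)-J^*_\beta(\hat z_0)\le2\Delta(I_0)$ for every initial window, and
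\[
E\big|J_\beta(\hat z_0,\phi^N)-J^*_\beta(\hat z_0)\big|\le2K\sum_{t=0}^\infty\beta^t\bar L^N_t.
\]
\end{theorem}

\begin{proof}
The two ends of \eqref{eq:chain} differ by $2\Delta(I_0)$. Take expectations as before.
\end{proof}

\begin{remark}\label{rem:cond}
The statements in \cite{DKY} display a conditioning on the initial window on the left-hand side only, while the proofs there bound the unconditional expectation. Theorems \ref{thm:value} and \ref{thm:policy} give the bounds with neither side conditioned and with both sides conditioned. With only the left side conditioned they are false; see Example \ref{ex:cond}.
\end{remark}

\begin{remark}\label{rem:tv}
Assumption \ref{as:main} was used only to make $g$ Lipschitz in $x$. For any bounded measurable cost, $\|g\|_\infty\le\|c\|_\infty/(1-\beta)$. Hence both theorems hold without (i) and (ii) if $e_t$ is measured in total variation and $K$ is replaced by $\|c\|_\infty/(1-\beta)$. This recovers the bounds of \cite{KY23}.
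\end{remark}

\section{Upper Bounds for the Filter Stability Terms}\label{sec:filter}

The Dobrushin coefficient $\delta(R)$ of a stochastic kernel $R$ is given by
\[
1-\delta(R)=\tfrac12\sup_{x,x'}\|R(\cdot\mid x)-R(\cdot\mid x')\|_{TV}.
\]
We use Dobrushin's inequality \cite{Dob}: for probability measures $p$ and $q$,
\begin{equation}\label{eq:dob}
\|pR-qR\|_{TV}\le(1-\delta(R))\,\|p-q\|_{TV}.
\end{equation}

\subsection{The expected Wasserstein error}

\begin{lemma}\label{lem:W}
Let Assumption \ref{as:main}(i) hold, and let $\X$ have finite diameter $D$. Put $\rho=\alpha D(2-\delta(Q))/2$. Then $\ell_t(I_0)$ has mean $\bar L^N_t\le D\rho^N$ for every $t$.
\end{lemma}

\begin{proof}
For $p,q\in\mathcal P(\X)$ and $y\in\Y$ we have the identity of signed measures
\[
pQ(y)\,(p^y-q^y)=Q(y\mid\cdot)\,(p-q)-\big(pQ(y)-qQ(y)\big)\,q^y,
\]
valid also when $pQ(y)$ or $qQ(y)$ vanishes. Taking norms, summing over $y$ and using \eqref{eq:dob}, we obtain an inequality of McDonald and Y\"uksel \cite{MY}:
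\[
\sum_y pQ(y)\,\|p^y-q^y\|_{TV}\le\|p-q\|_{TV}+\|pQ-qQ\|_{TV}\le(2-\delta(Q))\,\|p-q\|_{TV}.
\]
A $1$-Lipschitz function is within $D/2$ of a constant, so $W_1(p^y,q^y)\le\frac D2\|p^y-q^y\|_{TV}$. If $\|f\|_\infty\le1$, then $x\mapsto\int f(x')\,\T(dx'\mid x,u)$ is $\alpha$-Lipschitz, so $\|\mu\T_u-\nu\T_u\|_{TV}\le\alpha W_1(\mu,\nu)$. With $p=\mu\T_u$ and $q=\nu\T_u$, these three inequalities give
\[
\sum_y pQ(y)\,W_1(p^y,q^y)\le\rho\,W_1(\mu,\nu).
\]
Condition on $H_n$, where $t\le n<t+N$. Take $u=U_n$, let $\mu$ be the true filter at time $n$, and let $\nu$ be the current value of the filter started from $z^*$ at time $t$. Then $Y_{n+1}$ has conditional law $pQ$. So, under any policy, each of these $N$ steps multiplies the expected distance between the two filters by at most $\rho$. At time $t$ the distance is at most $D$.
\end{proof}

\begin{corollary}\label{cor:W}
If Assumption \ref{as:main} holds and $D<\infty$, the expected errors in Theorems \ref{thm:value} and \ref{thm:policy} are at most $KD\rho^N/(1-\beta)$ and $2KD\rho^N/(1-\beta)$, respectively.
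\end{corollary}

The rate $\rho$ is that of \cite[Corollaries 1--3]{DKY}. The prefactors printed there have $D/2$ in place of $D$ and $K(1-\beta)$ in place of $K/(1-\beta)$. Example \ref{ex:const} shows that the first substitution is not valid in Lemma \ref{lem:W}, and that the second is not valid in the bound on the value error.

\subsection{The sample path-wise total variation error}
The uniform filter stability term of \cite{KY22,DKY} is
\[
\bar L^N_{TV}=\sup_{z,i}\|\psi(z,i)-\psi(z^*,i)\|_{TV}.
\]
The Hilbert distance $h(p,q)$ is the infimum of $\log(M/m)$ over $0<m\le M$ with $mq\le p\le Mq$. It is unchanged when $p$ and $q$ are multiplied by the same bounded positive function and renormalized. The following comparison is known; see \cite{RKW} and \cite[Section 5]{CF}.

\begin{lemma}\label{lem:h}
Probability measures $p$ and $q$ satisfy $\|p-q\|_{TV}\le2\tanh(h(p,q)/4)$.
\end{lemma}

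\begin{proof}
Suppose $mq\le p\le Mq$ and $p(A)>q(A)$. Put $a=\sqrt{p(A)q(A^c)}$ and $b=\sqrt{p(A^c)q(A)}$. Then $b\ge a\sqrt{m/M}$, and $a+b\le1$ by the Cauchy--Schwarz inequality. Hence
\[
p(A)-q(A)=a^2-b^2\le\frac{a-b}{a+b}\le\frac{1-\sqrt{m/M}}{1+\sqrt{m/M}}=\tanh\Big(\frac14\log\frac Mm\Big).\qedhere
\]
\end{proof}

\begin{assumption}\label{as:mix}
There is $\epsilon>0$ with $Q(y\mid x)\ge\epsilon$ for all $x,y$. For each $u$ there are $\epsilon_u\in(0,1]$ and a measure $\lambda_u$ with $\epsilon_u\lambda_u\le\T(\cdot\mid x,u)\le\epsilon_u^{-1}\lambda_u$ for all $x$.
\end{assumption}

Let $Z_k$ and $Z^*_k$ be the filters \eqref{eq:filter} started from $z$ and $z^*$.

\begin{theorem}\label{thm:mix}
Let Assumption \ref{as:mix} hold, and put $\tau=\max_u\frac{1-\epsilon_u^2}{1+\epsilon_u^2}$. For $N\ge1$,
\[
\bar L^N_{TV}\le\min\Big\{2\tau^N,\ \tfrac12\tau^{N-1}\sup_{z,i}h(Z_1,Z_1^*)\Big\}.
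\]
\end{theorem}

\begin{proof}
We use the classical device of conditioning the hidden chain on all observations in the window; see \cite{DG}. Fix $i$, set $b_N=1$, and for $k=N-1,\dots,0$ define
\[
R_k(dx'\mid x)=\frac{b_{k+1}(x')\,Q(y_{k+1}\mid x')\,\T(dx'\mid x,u_k)}{b_k(x)},
\]
where $b_k(x)\in(0,1]$ is the normalizing constant. Let $S_k$ and $S_k^*$ be the probability measures proportional to $b_kZ_k$ and $b_kZ_k^*$. By \eqref{eq:filter}, $S_{k+1}=S_kR_k$ and $S^*_{k+1}=S^*_kR_k$.

Any two rows of $\T_{u_k}$, and hence of $R_k$, are at Hilbert distance at most $4\log(1/\epsilon_{u_k})$. Lemma \ref{lem:h} gives $1-\delta(R_k)\le\tau$, so by \eqref{eq:dob},
\[
\|Z_N-Z^*_N\|_{TV}=\|S_N-S_N^*\|_{TV}\le\tau^{N-k}\|S_k-S^*_k\|_{TV}.
\]
For $k=0$ the last norm is at most $2$. For $k=1$, Lemma \ref{lem:h} bounds it by $\frac12h(S_1,S_1^*)=\frac12h(Z_1,Z_1^*)$.
\end{proof}

This implies \cite[Theorem 3]{DKY}, which has $2/\log3$ in place of $1/2$ and the rate $\max_u\frac{1-\epsilon\epsilon_u^2}{1+\epsilon\epsilon_u^2}\ge\tau$. Together with Remark \ref{rem:tv}, it shows that under Assumption \ref{as:mix} the window policy loses at most $4\|c\|_\infty\tau^N/(1-\beta)^2$ from every initial window.

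\section{Examples on the Form of the Bounds}

In both examples $\X$ carries the discrete metric, so $D=1$.

\begin{example}[Conditioning on the initial window]\label{ex:cond}
Let $\X=\{0,1,2\}$ and $\U=\{1,2\}$. The state never moves, $Y_n=1_{\{X_n\ne0\}}$, and $c(x,u)=1_{\{x=u\}}$. Assumption \ref{as:main} holds with $\alpha=2$ and $K_1=1$. Take $z^*$ uniform and $z_0^-=(1-\eta)\delta_0+\eta\delta_1$.

If the observations are $0$, both filters equal $\delta_0$. If they are $1$, the true filter is $\delta_1$ and the window filter is $(\delta_1+\delta_2)/2$. Thus $\bar L^N_t=\eta/2$. On windows of ones both actions are minimizers in \eqref{eq:bellman}, and with $\phi^N\equiv1$ we get
\[
J^*_\beta(\hat z_0)=0,\qquad J^N_\beta(I_0)=\frac1{2(1-\beta)},\qquad J_\beta(\hat z_0,\phi^N)=\frac1{1-\beta}.
\]
These values do not depend on $\eta$. Letting $\eta\to0$ shows that the averaged terms $\bar L^N_t$ cannot bound the errors at an individual window. The example also shows that Theorems \ref{thm:value} and \ref{thm:policy} are asymptotically sharp as $\beta\to0$: each upper bound is exactly $K$ times the true error, and $K\to1$.
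\end{example}

\begin{example}[The prefactors]\label{ex:const}
Let $\X=\{0,1\}$, with one action, observations independent of the state, and $c(x,u)=x$. The state flips with probability $\theta<1/2$ at each step, so $\alpha=2(1-2\theta)$, $\delta(Q)=1$ and $\rho=1-2\theta$. For $z_0^-=\delta_0$ and $z^*=\delta_1$ we have $\bar L^N_0=\rho^N$, which is equality in Lemma \ref{lem:W}. Moreover,
\[
J^N_\beta(I_0)-J^*_\beta(\hat z_0)=\sum_{t=0}^\infty\beta^t\Big(\frac{1+\rho^N}2-\frac{1-\rho^{N+t}}2\Big)\ge\frac{\rho^N}{2(1-\beta)}.
\]
This is unbounded as $\beta\to1$, whereas $K(1-\beta)$ stays bounded.
\end{example}

\section{Implications on Learning}

A learning algorithm, such as the finite window Q-learning of \cite{KY23}, returns only an approximation of the Q-values $\int g(x,i,u)\,\psi(z^*,i)(dx)$ after finitely many steps. The proof of Lemma \ref{lem:main} covers this case too. Suppose that $\phi$ is greedy for a table within $\eta$ of these values in the supremum norm. Take $\gamma=\phi$ in \eqref{eq:tele}. After $z_t^-$ is replaced by $z^*$, each bracket lies in $[0,2\eta]$. Combining this with the first inequality in \eqref{eq:chain}, we obtain under Assumption \ref{as:main}
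\[
E\big[J_\beta(\hat z_0,\phi)-J^*_\beta(\hat z_0)\big]\le2K\sum_{t=0}^\infty\beta^t\bar L^N_t+\frac{2\eta}{1-\beta}.
\]

\section{Conclusion}

Up to the filter error, the cost of any admissible policy equals the value of the finite window model plus a sum of nonnegative terms, all of which vanish for the window policy. The Wasserstein bounds of \cite{DKY} and the total variation bounds of \cite{KY23} both follow from this fact. The former use the Lipschitz constant of the function $g$, and the latter use its supremum norm.

\end{document}
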